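# Two-Sided Deviation Bounds for Additive Statistics of a Histogram with Application to the Missing Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine to what extent the counts of a histogram can be treated as independent. Let $S=\sum_iF_i(N_i)$, where $N_i$ counts outcome $i$ in a sample of size $n$ and the $F_i$ are arbitrary, possibly random, functions with values in a Banach space. We prove that $S$ has the same deviation probabilities as a sum of independent variables, up to constants and down to level $e^{-n}$, once the best linear function of the total count is subtracted from that sum. The only assumption is that no two outcomes carry almost all of the mass. The same equivalence holds for all moments of order at most $n$.

For real-valued $F_i$ we also show that $S$ is within Kolmogorov distance $C\rho^{1/3}\log(e/\rho)$ of such a sum, where $\rho$ is the larger of $1/n$ and the largest probability of an outcome. The exponent $1/3$ is optimal. No monotonicity, boundedness or moment condition is required. We apply the results to the missing mass, the error of the Good–Turing estimator, and classification error on unseen outcomes.

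## 1. Introduction

This paper studies the fluctuations of statistics that add up one contribution from each bin of a histogram. Draw $n$ independent observations from a discrete distribution $\{w_i:i\in\mathcal I\}$, let $N_i$ be the number of occurrences of outcome $i$, and consider
$$S:=\sum_{i\in\mathcal I}F_i(N_i).\tag{1}$$
Examples are the missing mass $Y=\sum_iw_i\mathbf 1\{N_i=0\}$, the Good–Turing estimator, the error of the histogram classifier, the plug-in entropy, and the chi-square and likelihood ratio statistics.

One would like to replace the counts by independent *shadow* variables $B_i\sim\mathrm{Bin}(n,w_i)$. Since $\sum_iN_i=n$, subtracting $ak$ from every $F_i(k)$ only shifts $S$, but it changes the fluctuations of the shadow sum. So $S$ has a whole family of independent versions,
$$T_a:=\sum_{i\in\mathcal I}F_i(B_i)-a\Big(\sum_{i\in\mathcal I}B_i-n\Big).\tag{2}$$
Our aim is to bound the deviations of $S$ from above *and* from below by those of the best $T_a$.

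**The Obstacle and the Correction.** The standard tool is negative association (Dubhashi and Ranjan, 1998; Shao, 2000). It underlies the missing mass bounds of McAllester and Ortiz (2003), Berend and Kontorovich (2013) and Ben-Hamou et al. (2017). It needs real, monotone $F_i$, and it gives only upper bounds, which can have the wrong order. Inequalities of Brascamp–Lieb type (Barthe et al., 2011) do without monotonicity, but they too bound from above.

Our starting point is Khanloo (2014), who works on the principle that, for concentration, the bins may as well be independent. We ask in what form this principle is a theorem. We use none of the results of that paper. (Its exponent of order $n\epsilon/\log(1/\epsilon)$ cannot hold for all distributions: for $n$ equally likely outcomes, $\sqrt n(Y-\mathbb EY)$ has a non-degenerate normal limit by Weiss, 1958.)

The linear correction in (2) is classical in limit theory, where $a$ is a regression coefficient (Le Cam, 1958; Morris, 1975; Holst, 1979; Janson, 2001). Berry–Esseen bounds (Quine and Robinson, 1984; Klein et al., 2019) and large deviation principles (Gamboa et al., 2012) are known under moment and regularity conditions. Borisov and Jetpisbaev (2022) give conditions under which $S$ behaves asymptotically like its Poisson version, and Borisov (2024) proves Poissonization inequalities for independent sums in Banach spaces. We know of no earlier two-sided bound, or uniform approximation, that holds for arbitrary $F_i$.

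We show that the linear term is the only obstruction to independence. The main idea is that concentration of $S$ forces the contributions of three blocks of bins to satisfy an additive functional equation, approximately and at most points. A linearity test then produces the slope $a$. This first gives a comparison that loses a power of the probability. The loss is removed by showing that two bins rarely take exceptional values together.

Section 2 fixes notation, Section 3 develops the tools and Section 4 states the results. Sections 5 and 6 prove the upper and lower comparison bounds. Section 7 treats deviations of typical size and Section 8 lists open questions. The appendices contain the application, the examples showing sharpness, and the classical inequalities that we quote.

## 2. Definitions and Preliminaries

The set $\mathcal I=\{1,2,\dots\}$ is finite or countable, $w_1\ge w_2\ge\dots>0$, and $w(A)=\sum_{i\in A}w_i$. The $F_i:\{0,1,\dots\}\to\mathcal X$ are independent random functions, independent of all counts, with values in a separable Banach space $\mathcal X$. The slope $a$ lies in $\mathcal X$. We normalize $F_i(0)=0$, so the sums (1) and (2) have finitely many nonzero terms almost surely. Random $F_i$ allow the contribution of a bin to depend on everything that falls in it, such as class labels.

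Let $\Pi_i$ be independent Poisson variables with means $nw_i$, and let $\xi_i=(\Pi_i-nw_i)/\sqrt n$. Then $\mathbb E\xi_i^2=w_i$ and
$$\mathbb E\cosh(\lambda\xi_i)\le\exp\big(w_i\lambda^2e^{\lambda/\sqrt n}\big),\qquad\lambda\ge0.\tag{3}$$
An *$A$-event* is an event determined by the functions and counts of the bins in $A$. We write $\mathbb P_N,\mathbb P_B,\mathbb P_\Pi$ for its probability when the counts are $N$, $B$ or $\Pi$.

The *deviation probability* of a random vector is
$$DP(X,t):=\inf_{m\in\mathcal X}\mathbb P(\|X-m\|>t),\qquad t>0.$$
Write $\tilde X=X-X'$, where $X'$ is an independent copy of $X$. Conditioning on $X'$ shows that some $m$ has $\mathbb P(\|X-m\|>t)\le\mathbb P(\|\tilde X\|>t)$. Together with the triangle inequality this gives
$$DP(X,t)\le\mathbb P(\|\tilde X\|>t)\le2\,DP(X,t/2).\tag{4}$$
Conditioning also gives
$$DP(X,t)\le DP(X+U,t)\quad\text{for $U$ independent of $X$}.\tag{5}$$
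For $q\ge1$ let $M_q(X)=(\mathbb E\|X-\mathbb EX\|^q)^{1/q}$, taken to be infinite if $\mathbb E\|X\|^q=\infty$. By (4) and Jensen's inequality,
$$\int_0^\infty qt^{q-1}DP(X,t)\,dt\le M_q(X)^q\le2^{q+1}\int_0^\infty qt^{q-1}DP(X,t)\,dt.\tag{6}$$
For real variables, $d_K$ is the supremum distance between distribution functions, and $Q(X)=\sup_x\mathbb P(x\le X\le x+1)$.

The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated.

## 3. Poisson Comparison and Approximate Linearity

### 3.1. Comparing the Three Models

**Lemma 1 [Poisson Comparison].** Let $s=w(A)<1$ and let $E$ be an $A$-event.

(a) Both $\mathbb P_N(E)$ and $\mathbb P_B(E)$ are at most $\mathbb P_\Pi(E)/(1-s)$.

(b) If $s\le s_0:=1/(36e^6)$, then $\mathbb P_N(E)\le C\,\mathbb P_B(E)^{3/4}$.

(c) If $s\le1-\kappa$ and $\mathbb P_N(E)\le\eta$, where $e^{-n}\le\eta\le1$, then $\mathbb P_B(E)\le3\kappa^{-1}\eta^{\kappa^2/6}$.

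*Proof.* Let $h_s(k)$ be the ratio of the $\mathrm{Bin}(n,s)$ and $\mathrm{Poisson}(ns)$ probabilities of $k$. With respect to the law of $(\Pi_i)_{i\in A}$, the counts $(N_i)_{i\in A}$ have density $h_s(\sum_A\Pi_i)$. The counts $(B_i)_{i\in A}$ have density $D=\prod_Ah_{w_i}(\Pi_i)$.

For $k\le n$ one has
$$\log h_s(k)=\sum_{j=0}^{k-1}g(j)-\int_0^{ns}g,\qquad g(x)=\log\frac{1-x/n}{1-s}.$$
The function $g$ decreases and vanishes at $ns$, so $\int_{ns}^kg\le\log h_s(k)\le g(0)$. The last integral equals $-n(1-s)(y\log y-y+1)$ with $y=\frac{n-k}{n(1-s)}$. Since $y\log y-y+1\le(y-1)^2$,
$$\exp\Big(-\frac{(k-ns)^2}{n(1-s)}\Big)\le h_s(k)\le\frac1{1-s},\qquad0\le k\le n.\tag{7}$$
Part (a), which is well known, follows because $\prod_A(1-w_i)\ge1-s$.

For (b), let $i\in A$ and $1\le y\le n$. Inequality (3) with $\lambda=6\sqrt y$ gives
$$\mathbb P(\xi_i^2\ge y)\le\frac{e^{w_iy/s_0}-1}{\cosh(6y)-1}\le Cw_iye^{-5y}.$$
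Since $\Pi_i\le n$ implies $\xi_i^2\le n$, (7) yields
$$\mathbb E\big[h_{w_i}(\Pi_i)^{-3};\Pi_i\le n\big]\le\mathbb E\big[e^{4\xi_i^2};\xi_i^2\le n\big]\le1+4e^4w_i+\int_1^n4e^{4y}\,\mathbb P(\xi_i^2\ge y)\,dy\le1+Cw_i.$$
Hence $\mathbb E[D^{-3};D>0]\le C$. By (a) and Hölder's inequality,
$$\mathbb P_N(E)\le2\,\mathbb P_\Pi(E\cap\{D>0\})\le2\,\mathbb E[D;E]^{3/4}\,\mathbb E[D^{-3};D>0]^{1/4}\le C\,\mathbb P_B(E)^{3/4}.$$

For (c), put $y=\frac{\kappa^2}2\log(1/\eta)$. If $|\sum_A\Pi_i-ns|\le\sqrt{ny}$, then $\sum_A\Pi_i\le n$ and, by (7), $h_s(\sum_A\Pi_i)\ge\eta^{1/2}$. The complementary event has probability at most $2e^{-y/3}$ by Bernstein's inequality. Thus $\mathbb P_\Pi(E)\le\eta^{1/2}+2\eta^{\kappa^2/6}$, and (a) applies. ∎

The next lemma is an instance of the hypercontractivity of Ahlswede and Gács (1976). We include a proof to make its uniformity explicit.

**Lemma 2 [Two Groups].** Let $A,A'$ be disjoint with $w(A)+w(A')\le1-3\kappa$. There is $r=r(\kappa)<2$ such that
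$$\mathbb P_N(E\cap E')\le\big(\mathbb P_N(E)\,\mathbb P_N(E')\big)^{1/r}$$
for every $A$-event $E$ and every $A'$-event $E'$.

*Proof.* Give type 1 to draws in $A$ and type 2 to draws in $A'$. Give the other draws independent random types in $\{0,1,2\}$, so that types 1 and 2 have total probabilities $s=w(A)+\kappa$ and $s'=w(A')+\kappa$. Let $U,U'\in\{0,1\}^n$ indicate the draws of types 1 and 2. Given the types, $E$ and $E'$ are independent, with conditional probabilities $f(U),g(U')\in[0,1]$. It therefore suffices to prove $\mathbb Ef(U)g(U')\le\|f\|_r\|g\|_r$ for all $f,g\ge0$. Applying the inequality one draw at a time reduces it to $n=1$.

For $n=1$, the absolute correlation $\varrho$ of $U$ and $U'$ satisfies $\varrho^2=\frac{ss'}{(1-s)(1-s')}\le1-\kappa$. By Cauchy–Schwarz,
$$\mathbb Efg\le\big((\mathbb Ef)^2+\varrho\operatorname{Var}f\big)^{1/2}\big((\mathbb Eg)^2+\varrho\operatorname{Var}g\big)^{1/2}.$$
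Both values of $U$ have probability at least $\kappa$, so $\|f-\mathbb Ef\|_r^2\ge\kappa^{2/r-1}\operatorname{Var}f$, and likewise for $g$. Choose $r<2$ with $(r-1)\kappa^{2/r-1}\ge\sqrt{1-\kappa}$. The convexity inequality (C3) of Appendix C then bounds the two factors by $\|f\|_r$ and $\|g\|_r$. ∎

### 3.2. Two Facts about Independent Sums

**Lemma 3 [Thresholding].** Let $X_i$ be independent random vectors, almost surely finitely many of them nonzero. Suppose that $T=\sum_iX_i$ satisfies $DP(T,t)<\eta\le1/8$. Then there are $c_i,m\in\mathcal X$ such that the *jumps* $J_i=(X_i-c_i)\mathbf 1\{\|X_i-c_i\|>2t\}$ satisfy
$$\sum_i\mathbb P(J_i\ne0)\le8\eta,\qquad\mathbb P\Big(\Big\|T-\sum_iJ_i-m\Big\|>8t\Big)\le C\eta^2.$$

*Proof.* By (4) and Lévy's inequality (C1), $\mathbb P(\max_i\|\tilde X_i\|>2t)\le4\eta$. Independence gives $\sum_i\mathbb P(\|\tilde X_i\|>2t)\le-\log(1-4\eta)\le8\eta$. Choose $c_i$ with $\mathbb P(\|X_i-c_i\|>2t)\le\mathbb P(\|\tilde X_i\|>2t)$.

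The sum $U=\sum_i(X_i-J_i)$ has $DP(U,t)\le9\eta$, and its symmetrized terms have norm at most $4t$. The Hoffmann-Jørgensen inequality (C2) gives $\mathbb P(\|\tilde U\|>8t)\le4(18\eta)^2$, which provides $m$. ∎

From now on, $\Theta$ is a variable independent of everything else, with density proportional to $(\sin(x/24)/x)^4$. It is integrable, and its characteristic function vanishes outside $[-1/6,1/6]$.

**Lemma 4 [Decorrelation].** Let $(W_i,\zeta_i)$ be finitely many independent, centered pairs of real variables with $|W_i|\le3$ and $|\zeta_i|\le2\gamma$. Suppose that $W=\sum W_i$ and $\zeta=\sum\zeta_i$ are uncorrelated and that $\sigma^2=\operatorname{Var}\zeta\in[1/2,3/2]$. Then, for all real $x$ and all $|v|\le1/(4\gamma)$,
$$\big|\operatorname{Cov}\big(\mathbf 1\{W+\Theta\le x\},e^{\mathrm iv\zeta}\big)\big|\le C\gamma e^{-v^2/8},\qquad\big|\mathbb Ee^{\mathrm iv\zeta}-e^{-v^2/2}\big|\le C\big(\gamma+|\sigma^2-1|\big)e^{-v^2/8}.$$

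*Proof.* Let $\varphi_i(u,v)$ be the characteristic function of $(W_i,\zeta_i)$, and let $\Phi=\prod\varphi_i$. Put $\omega_i^2=\operatorname{Var}W_i$, $\omega^2=\sum\omega_i^2$ and $d_i^2=\operatorname{Var}(uW_i+v\zeta_i)$. Then $\sum d_i^2=u^2\omega^2+v^2\sigma^2$.

For $|u|\le1/6$ we have $|uW_i+v\zeta_i|\le1$. Taylor's formula gives $|\varphi_i|\le e^{-d_i^2/3}$ and $|\varphi_i-1|\le d_i^2/2\le1/2$. Moreover,
$$|\partial_u\varphi_i|\le\omega_id_i,\qquad|\partial_v\varphi_i|\le2\gamma,\qquad|\partial_u\partial_v\varphi_i+\mathbb EW_i\zeta_i|\le2\gamma\omega_id_i.$$
Since $|\mathbb EW_i\zeta_i|\le2\gamma\omega_i$, it follows that $|\partial_u\partial_v\log\varphi_i+\mathbb EW_i\zeta_i|\le C\gamma\omega_id_i$. Sum over $i$, use $\sum\mathbb EW_i\zeta_i=0$, and integrate in both variables. As $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$, we obtain
$$|\Phi(u,v)-\Phi(u,0)\Phi(0,v)|\le C\gamma|uv|\,\omega\,(|u|\omega+|v|)\,e^{-u^2\omega^2/3-v^2/6}.$$
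By Fourier inversion, the covariance is at most the integral of the left side against $du/(\pi|u|)$ over $[-1/6,1/6]$. This integral is at most $C\gamma|v|(1+|v|)e^{-v^2/6}$, whatever $\omega$ is.

The second bound follows in the same way from $|\log\varphi_i(0,v)+\frac12v^2\mathbb E\zeta_i^2|\le C\gamma|v|^3\mathbb E\zeta_i^2$. ∎

### 3.3. Approximate Linearity

The following lemma combines the self-correction argument of Blum et al. (1993) with the doubling argument of Hyers (1941).

**Lemma 5 [Linearity Test].** Let $R\ge1$ be an integer, and let $f_1,f_2,f_3$ map the integers of $[-6R,6R]$ to $\mathcal X$. Suppose that
$$\|f_1(x_1)+f_2(x_2)+f_3(x_3)\|\le t$$
for all but $\theta R^2$ triples with $x_1+x_2+x_3=0$. Then there are $a,b_1,b_2,b_3\in\mathcal X$ such that, for each $j$, $\|f_j(x)-ax-b_j\|\le40t$ for all but $180\theta R$ integers $x\in[-R,R]$.

*Proof.* We may assume $\theta\le1/60$, since otherwise there is nothing to prove. Fix an integer $d\in[0,2R]$ and write $\Delta_df(x)=f(x+d)-f(x)$. Let $x,x'$ be independent and uniform on the set $I$ of integers in $[-2R,2R]$.

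Each of the triples $(x+d,x',-x-x'-d)$ and $(x,x'+d,-x-x'-d)$ is exceptional with probability at most $\theta$. The same is true after permuting the coordinates. Subtracting, we get for $j\ne j'$
$$\mathbb P\big(\|\Delta_df_j(x)-\Delta_df_{j'}(x')\|>2t\big)\le2\theta.$$
For $j=j'$ this holds with $4t$ and $4\theta$, by comparing both terms with $\Delta_df_{j''}(x'')$ for another index $j''$ and an independent $x''$. Take $j'=1$, sum over $j$, and fix a good value of $x'$. We obtain a vector $\phi(d)$ such that
$$\|\Delta_df_j(x)-\phi(d)\|\le4t\quad\text{for all but $40\theta R$ pairs }(j,x)\in\{1,2,3\}\times I.\tag{8}$$

Let $d,d'\ge0$ with $d+d'\le2R$. Since $120\theta R<2R+1$, there is $x\in[-2R,0]$ for which (8) applies to all three terms of
$$\Delta_{d+d'}f_1(x)=\Delta_df_1(x)+\Delta_{d'}f_1(x+d).$$
Hence $\|\phi(d+d')-\phi(d)-\phi(d')\|\le12t$, now without exceptions.

Put $a=\phi(2R)/(2R)$, $\psi(d)=\phi(d)-ad$ and $M=\max_d\|\psi(d)\|$. For $d\le R$ we have $2\|\psi(d)\|\le M+12t$. For $d>R$ we have $\|\psi(d)\|\le\|\psi(2R-d)\|+12t$, because $\psi(2R)=0$. Thus $M\le M/2+18t$, that is, $M\le36t$.

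By (8), $\|f_j(y)-f_j(x)-a(y-x)\|\le40t$ for all but $80\theta R(2R+1)$ ordered pairs of integers $x,y\in[-R,R]$. Choose $x$ with the fewest exceptional $y$ and set $b_j=f_j(x)-ax$. ∎

## 4. Main Results

Our first theorem has the form of the decoupling inequality for U-statistics of de la Peña and Montgomery-Smith (1995). Its lower half uses the condition
$$w_1+w_2\le1-\delta,\qquad\delta>0.\tag{9}$$

**Theorem 1.** For every $n$, all functions $F_i$ and every $t>0$, the following hold.

(I) For every distribution $w$, with an absolute constant $C$,
$$DP(S,Ct)\le C\inf_{a\in\mathcal X}DP(T_a,t).$$

(II) Under (9), with $C$ depending only on $\delta$,
$$\inf_{a\in\mathcal X}DP(T_a,Ct)\le C\big(DP(S,t)+e^{-n}\big).$$

Part (II) is the main point. It says that every bound on $DP(S,\cdot)$ above level $e^{-n}$, however it is obtained, follows up to constants from a bound for a sum of independent variables. Appendix B shows that the infimum over $a$, condition (9) and an exponentially small additive term are all necessary.

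**Theorem 2.** For every $q\ge1$ we have $M_q(S)\le C\inf_aM_q(T_a)$, with an absolute constant $C$. Under (9), for $n\ge n_0(\delta)$ and $1\le q\le n$,
$$c(\delta)\inf_{a\in\mathcal X}M_q(T_a)\le M_q(S)\le C\inf_{a\in\mathcal X}M_q(T_a).$$

The constants do not depend on $q$. Latała's formula (C4), applied to $\tilde T_a$, therefore gives the moments of $S$ in terms of the individual bins.

**Corollary 1.** Let $\mathcal X=\mathbb R$ and $X_{i,a}=F_i(B_i)-aB_i$. Under (9), for $n\ge n_0(\delta)$ and $2\le q\le n$, the moment $M_q(S)$ equals
$$\inf\Big\{t>0:\ \sum_i\log\mathbb E\big|1+\tilde X_{i,a}/t\big|^q\le q\ \text{ for some }a\in\mathbb R\Big\}$$
up to factors depending only on $\delta$.

When all bins are light, the distributions themselves are close.

**Theorem 3.** Let $\mathcal X=\mathbb R$ and $\rho=\max(w_1,1/n)$. For all functions $F_i$ there is $a\in\mathbb R$ such that
$$d_K(S,T_a)\le C\rho^{1/3}\log(e/\rho).$$
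Conversely, for every large $n$ there is an example with $\rho=1/n$ and $\inf_ad_K(S,T_a)\ge c\rho^{1/3}/\log(e/\rho)$.

Kolmogorov distance is invariant under shifts and scaling. So along any sequence of problems with $\rho\to0$, the statistic $S$ has a limit law under a given normalization if and only if the independent sum $T_a$ of Theorem 3 does, and the limits agree.

Theorem 3 extends the uniform limit theorem of Kolmogorov (1956). If $F_i(k)$ is a sum of $k$ i.i.d. variables, then $S$ is a sum of $n$ of them, and the Poisson version of $T_a$ has the shifted accompanying compound Poisson law. In that special case the optimal rate is $n^{-1/3}$ (Le Cam, 1965; Ibragimov and Presman, 1973).

For the missing mass and its relatives, a mild condition makes the correction unnecessary.

**Theorem 4.** Suppose that each $F_i$ is constant on $\{r,r+1,\dots\}$. Assume (9), and assume that the outcomes with $w_i\ge1/n$ have total mass at least $\delta$. Then, for $n\ge n_0(\delta,r)$ and $1\le q\le n$,
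$$c(\delta,r)\,M_q(T_0)\le M_q(S)\le C\,M_q(T_0).$$

Any fixed distribution with at least three outcomes satisfies both assumptions on $w$ for all large $n$. Up to additive constants, Theorem 4 covers:

- the missing mass, with $F_i(k)=-w_i\mathbf 1\{k\ge1\}$, for which $T_0$ is the weighted Bernoulli sum studied by Khanloo (2014);
- the error of the Good–Turing estimator, with the non-monotone functions $F_i(k)=\frac1n\mathbf 1\{k=1\}+w_i\mathbf 1\{k\ge1\}$;
- the misclassified mass among unseen outcomes (compare Roos et al., 2005), uniformly over a finite class $\mathcal H$ of classifiers, with $\mathcal X=\ell_\infty(\mathcal H)$ and constants independent of $\mathcal H$.

## 5. Proof for the Upper Comparison Bound

The idea is that, outside a very unlikely event, an independent sum is close to a constant plus its jumps. This description survives the passage to the multinomial model, and each jump has the same law in both models.

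Fix $a$. Replacing $F_i(k)$ by $F_i(k)-ak$, we may assume $a=0$ and write $T=T_0$. Let $DP(T,t)<\eta\le1/8$.

Fix $s_1\le s_0$. Make each bin of mass above $s_1/2$ a group of its own, and pack the others greedily into groups of mass at most $s_1$. This gives $L\le2/s_1+1$ groups. Constants in this section depend on $s_1$.

By (5), Lemma 3 applies to the sum of $F_i(B_i)$ over each group. It provides centers $c_i$ and jump functions
$$J_i(k)=(F_i(k)-c_i)\mathbf 1\{\|F_i(k)-c_i\|>2t\}.$$
Since $N_i$ and $B_i$ have the same law, each group $A$ satisfies
$$\sum_{i\in A}\mathbb P(J_i(N_i)\ne0)=\sum_{i\in A}\mathbb P(J_i(B_i)\ne0)\le8\eta.\tag{10}$$
The exceptional event of Lemma 3 is an $A$-event with $\mathbb P_B$-probability at most $C\eta^2$. Its $\mathbb P_N$-probability is the same if $A$ is a single bin, and is at most $C\eta^{3/2}$ otherwise, by Lemma 1(b). Put $u=8Lt$ and add over the groups. There is $m\in\mathcal X$ with
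$$\mathbb P\Big(\Big\|S-\sum_iJ_i(N_i)-m\Big\|>u\Big)+\mathbb P\Big(\Big\|T-\sum_iJ_i(B_i)-m\Big\|>u\Big)\le C\eta^{3/2}.\tag{11}$$
From (10) and (11),
$$\mathbb P(\|S-m\|>u)\le C\eta.\tag{12}$$
Take $s_1=s_0$ and let $\eta$ decrease to $DP(T,t)$. This proves Theorem 1(I), the case $DP(T,t)\ge1/8$ being trivial. The upper bound of Theorem 2 follows from (6). ∎

## 6. Proof for the Lower Comparison Bound

In this section we assume (9), and constants depend on $\delta$.

### 6.1. Finding the Slope

We first show that, for small $\eta\ge e^{-n}$,
$$DP(S,t)<\eta\quad\Longrightarrow\quad DP(T_a,483t)\le C\eta^c\ \text{ for some }a.\tag{13}$$

Divide the bins into the blocks $G_j=\{i:i\equiv j\bmod3\}$, $j=1,2,3$, with masses $p_j$. Because the weights decrease,
$$p_1\ge p_2\ge p_3\ge\tfrac13\sum_{i\ge3}w_i\ge\kappa:=\delta/3.$$
Let $K_j=\sum_{G_j}N_i$ and $S_j=\sum_{G_j}F_i(N_i)$. Given $K=(K_1,K_2,K_3)$, the $S_j$ are independent, and the law of $S_j$ depends only on $K_j$.

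Choose $m$ with $\mathbb P(\|S-m\|>t)\le\eta$. For each $k$, let $g_j(k)$ be a center that attains, to within $\eta$, the deviation probability at $t$ of $S_j$ given $K_j=k$. Applying (5) conditionally on $K$ gives
$$\mathbb P(\|S_j-g_j(K_j)\|>t)\le2\eta,\qquad\text{and so}\qquad\mathbb P\Big(\Big\|\sum_jg_j(K_j)-m\Big\|>4t\Big)\le7\eta.\tag{14}$$

Take integers $n_j$ with sum $n$ and $|n_j-np_j|\le1$, and put
$$R=\Big\lfloor\frac\kappa{20}\sqrt{n\log(1/\eta)}\Big\rfloor.$$
For small $\eta\ge e^{-n}$ we have $\sqrt n\le R\le\kappa n/20$. Let $k_j=n_j+x_j$, where $|x_j|\le6R$ and $\sum_jx_j=0$. Then $|k_j-np_j|\le7R$, so $0\le k_j\le n$. Stirling's formula, with relative entropy bounded by the $\chi^2$ divergence, gives
$$\mathbb P(K=k)\ge\frac cn\exp\Big(-\sum_j\frac{(k_j-np_j)^2}{np_j}\Big)\ge\frac cn\,\eta^{1/2}.$$
By (14), at most $Cn\eta^{1/2}$ of these triples have $\|\sum_jg_j(k_j)-m\|>4t$.

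Apply Lemma 5 to $f_j(x)=g_j(n_j+x)-m/3$. It gives $a$ and $b_j$ such that $\|g_j(k)-ak-b_j\|\le160t$ for all but $Cn\eta^{1/2}/R\le C\sqrt{n\eta}$ values of $k$ with $|k-n_j|\le R$. Each value of $K_j$ has probability at most $C/\sqrt n$. By Hoeffding's inequality, $\mathbb P(|K_j-n_j|>R)\le2e^{-2R^2/n}\le2\eta^c$. With (14), we obtain
$$\mathbb P\big(\|S_j-aK_j-b_j\|>161t\big)\le C\eta^c.$$
This is a $G_j$-event and $p_j\le1-\kappa$. Lemma 1(c) therefore gives the same bound for the shadow counts, with new constants. Adding the three blocks proves (13).

### 6.2. Removing the Power

We next show that there are $C_1\ge1$ and $c_1>0$ such that, for all $a$ and $t$,
$$DP(T_a,C_1t)\le DP(S,t)+C_1\,DP(T_a,t)^{1+2c_1}.\tag{15}$$
We may assume that $a=0$ and that $DP(T,t)<\eta$ with $\eta$ small. Use the construction of Section 5 with $s_1=\min(s_0,\delta/2)$. Then any two groups have total mass at most $1-\delta/2$.

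Let $\nu_A$ be the number of $i\in A$ with $J_i(N_i)\ne0$, and let $\nu=\sum_A\nu_A$. For shadow counts, (10) bounds the probability of at least $j$ jumps in $A$ by $(8\eta)^j/j!$. By Lemma 1(b),
$$\mathbb E[\nu_A;\nu_A\ge2]\le C\sum_{j\ge2}\big((8\eta)^j/j!\big)^{3/4}\le C\eta^{3/2},$$
the left side being zero when $A$ is a single bin. For distinct groups, Lemma 2 gives $\mathbb P(\nu_A\ge1,\nu_{A'}\ge1)\le(8\eta)^{2/r}$ with $r<2$. Hence
$$\mathbb E[\nu;\nu\ge2]\le C\eta^{1+c}.$$

Suppose there is exactly one jump and its norm exceeds $4u$. Then $\|S-m\|>3u$ outside the exceptional event in (11). Therefore
$$\sum_i\mathbb P(\|J_i(N_i)\|>4u)\le\mathbb P(\|S-m\|>3u)+C\eta^{1+c}.$$
The left side does not change when $N_i$ is replaced by $B_i$. The shadow model has two or more jumps with probability at most $C\eta^2$. So (11) gives
$$\mathbb P(\|T-m\|>5u)\le\mathbb P(\|S-m\|>3u)+C\eta^{1+c}.$$

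It remains to check that $\mathbb P(\|S-m\|>3u)\le DP(S,u)$. By (12), $S$ lies in the ball of radius $u$ about $m$ with probability at least $1/2$. Any other ball of radius $u$ is either disjoint from this one, and so is missed by $S$ with probability at least $1/2$, or is contained in the ball of radius $3u$ about $m$. This proves the claim. Since $u\ge t$, letting $\eta$ decrease to $DP(T,t)$ gives (15).

Choose $\eta_1>0$ with $2C_1\eta_1^{c_1}\le1$. Iterating (15) shows that, whenever $DP(T_a,t)\le\eta_1$,
$$DP(T_a,C_1^jt)\le\max\Big\{2\,DP(S,t),\ DP(T_a,t)^{(1+c_1)^j}\Big\},\qquad j\ge0.\tag{16}$$

To prove Theorem 1(II), put $\eta=2\max\{DP(S,t),e^{-n}\}$. We may assume that $\eta$ is small. By (13), some $a$ has $DP(T_a,483t)\le\eta^{c}\le\eta_1$. A bounded number of steps in (16) gives $DP(T_a,Ct)\le\eta$. ∎

### 6.3. Moments

The slope in Theorem 1(II) depends on $t$, so Theorem 2 needs a further argument. Let $M_q(S)<M<\infty$. Choose a constant $C_2$ such that $\tau=e^{-C_2q}$ satisfies $\tau\le\eta_1$ and $C_1^{q+1}\tau^{2c_1}\le1/2$ for all $q\ge1$.

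Markov's inequality gives $DP(S,\lambda M)\le\lambda^{-q}$. Take $\lambda$ to be a large constant and $n\ge n_0$. Theorem 1(II) then provides $a$ and $t_1\le CM$ with
$$2\,DP(S,t_1)\le\tau,\qquad DP(T_a,t_1)\le\max(\tau,e^{-n/2})\le\eta_1.$$
Since $q\le n$, a bounded number of steps in (16) gives $t_0\le CM$ with $DP(T_a,t_0)\le\tau$. For this fixed $a$ and all $t\ge t_0$, inequality (15) implies
$$DP(T_a,C_1t)\le DP(S,t)+\tfrac12C_1^{-q}\,DP(T_a,t).$$
Let $I(x)=\int_0^xqt^{q-1}DP(T_a,t)\,dt$. Then
$$I(x)\le I(C_1x)\le C_1^q(t_0^q+M^q)+\tfrac12I(x).$$
Hence $I(\infty)\le(CM)^q$, and (6) gives $M_q(T_a)\le CM$. This completes the proof of Theorem 2. ∎

## 7. Comparison of Distributions for Typical Deviations

We prove the upper bound of Theorem 3. As in the proofs of Kolmogorov and Le Cam, we split each term into a jump and a bounded part, at a scale chosen from the concentration function. The constraint on the total count is handled by the usual Fourier formula, applied to a small *reservoir* of bins.

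We may assume that $\rho$ is small. Put
$$\ell=\log(1/\rho),\qquad\gamma=4\ell\sqrt\rho,\qquad s=80\gamma^2\ell,\qquad\varepsilon=s^{1/3},\qquad\Lambda=\varepsilon^{-2}.$$
Then $\varepsilon$ is a constant multiple of $\rho^{1/3}\ell$, and each of $\sqrt\rho,\ \gamma,\ \Lambda\rho,\ \Lambda\gamma^2,\ \Lambda s$ is at most $\varepsilon$.

Let $V_a$ be defined as $T_a$, with $\Pi_i$ in place of $B_i$. By (C5) and Pinsker's inequality, $d_K(T_a,V_a)\le\sqrt\rho$. Let $\mathbb P^*$ be $\mathbb P$ conditioned on $\sum_i\Pi_i=n$. Under $\mathbb P^*$, every $V_a$ has the law of $S$. So it suffices to find $a$ for which the laws of $V_a$ under $\mathbb P$ and $\mathbb P^*$ are within $C\varepsilon$.

We may take $\mathcal I$ finite. Indeed, a tail of bins of total mass at most $\rho$ can be merged into one bin, whose random function distributes its draws among the original bins. This changes neither law.

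**Step 1: the scale.** Let $\chi_b(x)=\min(1,x^2/b^2)$ for $b>0$, and $\chi_0(x)=\mathbf 1\{x\ne0\}$. Define
$$H(a,b)=\sum_i\mathbb E\chi_b(\tilde U_{i,a}),\qquad U_{i,a}=F_i(\Pi_i)-a\Pi_i.$$
The function $H$ is lower semicontinuous, is continuous for $b>0$, and tends to zero as $b\to\infty$. If $|a|\to\infty$ with $b$ bounded, then
$$\liminf H(a,b)\ge\sum_i\mathbb P(\tilde\Pi_i\ne0)\ge c\sum_i\min(1,nw_i)\ge c/\rho>\Lambda.$$
So there is a least $b\ge0$ such that $H(a_0,b)\le\Lambda$ for some $a_0$. After subtracting $a_0k$ from $F_i(k)$ and rescaling, we may assume $a_0=0$ and $b\in\{0,1\}$.

If $b=1$, minimality gives $H(a,1)\ge\Lambda$ for every $a$. Esseen's inequality (C6) then yields, under $\mathbb P$,
$$Q(V_a)\le C\varepsilon\quad\text{for every }a.\tag{17}$$

In either case, let $H_i=\mathbb E\chi_b(\tilde U_{i,0})$, so that $\sum_iH_i\le\Lambda$. Choose $c_i$ such that $X_i=F_i(\Pi_i)-c_i$ has $\mathbb E\chi_b(X_i)\le H_i$.

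**Step 2: the reservoir.** Divide the bins into sets of mass between $s$ and $3s$. One of these sets, $\mathcal R$, has $\sum_{\mathcal R}H_i\le3s\Lambda=3\varepsilon$. Let $X_{\mathcal R},Z_{\mathcal R}$ be the sums of $X_i,\xi_i$ over $\mathcal R$, and let $X,Z$ be the sums over the other bins. Truncation at $b$ and Chebyshev's inequality give a number $m$ such that
$$|X_{\mathcal R}-m|\le b\quad\text{and}\quad4\sqrt\Lambda\,|Z_{\mathcal R}|\le1,\tag{18}$$
except with $\mathbb P$-probability $C\varepsilon$. By Lemma 1(a), the same holds under $\mathbb P^*$.

On the bins outside $\mathcal R$, the density of $\mathbb P^*$ with respect to $\mathbb P$ is
$$\Psi=\alpha\int_{-\pi\sqrt n}^{\pi\sqrt n}e^{\mathrm ivZ}\varphi(v)\,dv,\qquad\varphi(v)=\mathbb Ee^{\mathrm ivZ_{\mathcal R}},$$
where $\alpha=(2\pi)^{-1/2}+O(1/n)$ by Stirling's formula. On this range $|\varphi(v)|\le e^{-sv^2/5}$ and $|\varphi(v)-1|\le2sv^2$. Let $\Psi_0$ be the same integral restricted to $|v|\le v_0:=1/(4\gamma)$. Since $sv_0^2/5=\ell$,
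$$\Psi\le C\rho^{-1/2},\qquad|\Psi-\Psi_0|\le C\sqrt\rho.\tag{19}$$

**Step 3: conditioning on the jumps.** If $|\xi_i|>\gamma$, then $1+\xi_i^2\le C\rho^2(\cosh(\xi_i/\sqrt\rho)-1)$. So (3) with $\lambda=\rho^{-1/2}$ gives
$$\sum_i\mathbb E\big[1+\xi_i^2;\,|\xi_i|>\gamma\big]\le C\rho.\tag{20}$$
For $i\notin\mathcal R$, let $E_i=\{|X_i|>b\}\cup\{|\xi_i|>\gamma\}$. If this event has probability above $1/2$, let $E_i$ be the whole space instead. Then $\sum\mathbb P(E_i)\le3\Lambda$.

Let $\mathcal G$ record which $E_i$ occur, together with the values of $(X_i,\xi_i)$ for those $i$. Given $\mathcal G$, the remaining pairs are independent under $\mathbb P$, each with its law conditioned on $E_i^c$.

Put $z=\mathbb E[Z\mid\mathcal G]$. Since $\mathbb E[\xi_i;E_i^c]=-\mathbb E[\xi_i;E_i]$, Cauchy–Schwarz and (20) give
$$\mathbb Ez^2\le2\sum_{i\notin\mathcal R}\mathbb E[\xi_i^2;E_i]\le C(\Lambda\gamma^2+\rho)\le C\varepsilon.\tag{21}$$
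Write
$$\sigma^2=\operatorname{Var}(Z\mid\mathcal G)=\sum_{i\notin\mathcal R}\sigma_i^2\mathbf 1_{E_i^c},\qquad\tau=\operatorname{Cov}(X,Z\mid\mathcal G)=\sum_{i\notin\mathcal R}\tau_i\mathbf 1_{E_i^c}.$$
The coefficients are deterministic, with $\sigma_i^2\le2w_i$ and $\tau_i^2\le4H_iw_i$. Also $\mathbb E\sigma^2=1-w(\mathcal R)-\mathbb Ez^2$. Consequently
$$\operatorname{Var}\sigma^2\le4\rho,\qquad\mathbb E|\sigma^2-1|\le C\varepsilon,\qquad|\tau|\le2\sqrt\Lambda,\qquad\operatorname{Var}\tau\le4\Lambda\rho.\tag{22}$$
By Chebyshev's inequality, the event $\Gamma=\{|\sigma^2-1|\le1/2\}$ has $\mathbb P(\Gamma^c)\le C\rho$.

**Step 4: the slope.** Let $\beta=\mathbb E\tau/\mathbb E\sigma^2$ and $a=\beta/\sqrt n$. Let $\hat\beta=\tau/\sigma^2$ on $\Gamma$, and $\hat\beta=0$ elsewhere. Both $|\beta|$ and $|\hat\beta|$ are at most $4\sqrt\Lambda$, and both vanish if $b=0$. On $\Gamma$,
$$\sigma^2(\hat\beta-\beta)=(\tau-\mathbb E\tau)-\beta(\sigma^2-\mathbb E\sigma^2),$$
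so (22) gives $\mathbb E[(\hat\beta-\beta)^2;\Gamma]\le C\varepsilon$. Define $V^\circ=X-\hat\beta Z+m+\sum_ic_i$. Then
$$V_a-V^\circ=(X_{\mathcal R}-m)+(\hat\beta-\beta)Z-\beta Z_{\mathcal R}.$$
Under $\mathbb P^*$ we have $Z=-Z_{\mathcal R}$, so the last two terms add up to $-\hat\beta Z_{\mathcal R}$. Under $\mathbb P$,
$$\mathbb P\big(|(\hat\beta-\beta)Z|>1\big)\le\mathbb P(\Gamma^c)+\mathbb P(|z|>1)+\mathbb E\big[(\hat\beta-\beta)^2(z^2+\sigma^2);\Gamma,|z|\le1\big]\le C\varepsilon.$$
With (18), this shows that under both measures
$$|V_a-V^\circ|\le3b\quad\text{except with probability }C\varepsilon.\tag{23}$$

**Step 5: removing the constraint.** Condition on $\mathcal G$ and work on $\Gamma$. For $i\notin\mathcal R$ put
$$\zeta_i=\xi_i-\mathbb E[\xi_i\mid\mathcal G],\qquad W_i=X_i-\mathbb E[X_i\mid\mathcal G]-\hat\beta\zeta_i.$$
Then $|\zeta_i|\le2\gamma$ and $|W_i|\le2+8\gamma\sqrt\Lambda\le3$. The sums $W$ and $\zeta=Z-z$ are conditionally uncorrelated by the choice of $\hat\beta$, and $V^\circ-W$ is $\mathcal G$-measurable.

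Let $I_x=\mathbf 1\{V^\circ+b\Theta\le x\}$. Integrating the bounds of Lemma 4 over $|v|\le v_0$ gives
$$|\operatorname{Cov}(I_x,\Psi_0\mid\mathcal G)|\le C\gamma,\qquad\big|\mathbb E[\Psi_0\mid\mathcal G]-e^{-z^2/2}\big|\le C\big(\varepsilon+|\sigma^2-1|\big).$$
When $b=0$, the first bound holds simply because $I_x$ is $\mathcal G$-measurable. By (19), (21) and (22),
$$|\mathbb E^*I_x-\mathbb EI_x|\le\big|\mathbb E[I_x(\Psi_0-1);\Gamma]\big|+C\sqrt\rho\le C\big(\varepsilon+\mathbb Ez^2+\mathbb E|\sigma^2-1|\big)\le C\varepsilon.\tag{24}$$
If $b=0$, then (23) and (24) finish the proof.

**Step 6: removing the smoothing.** Let $b=1$. We use three elementary facts about real variables $U,U'$:

- $|Q(U)-Q(U')|\le2d_K(U,U')$;
- $d_K(U,U')\le\mathbb P(|U-U'|>3)+3Q(U)$;
- $d_K(U,U+\Theta)\le CQ(U)$ and $Q(U)\le CQ(U+\Theta)$.

Consider, in this order, the laws of $V_a,\ V^\circ,\ V^\circ+\Theta$ under $\mathbb P$, and then those of $V^\circ+\Theta,\ V^\circ,\ V_a$ under $\mathbb P^*$. The first has $Q\le C\varepsilon$ by (17). By (23), (24) and the three facts, each subsequent law is within $C\varepsilon$ of the previous one and again has $Q\le C\varepsilon$. The last is the law of $S$. ∎

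## 8. Future Work

The two bounds in Theorem 3 differ by a factor $\log^2(e/\rho)$, and we have not determined the exact order. We have also made no attempt to obtain small constants.

Theorem 1 treats upward and downward deviations together. It would be useful to know when they can be compared separately. Another natural question is whether the theorem extends to other independent variables conditioned on their sum, such as those describing sampling without replacement.

## Appendix A. Proof of Theorem 4

Constants here depend on $\delta$ and $r$. By Theorem 2, it suffices to prove $M_q(T_0)\le CM_q(T_a)$ for every $a$. Bernstein's inequality gives $M_q(\sum_iB_i)\le C\sqrt{qn}$ for $q\le n$. So it is enough to show
$$M_q(T_a)\ge c\|a\|\sqrt{qn}.$$

Write $B_i=B_i'+B_i''$ as a sum of independent binomials with $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ trials. Let $A=\{i:B_i'\ge r\}$. For large $n$, each $i$ with $w_i\ge1/n$ belongs to $A$ with probability at least $c$. Hence $w(A)\ge c$ with probability at least $c$.

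Condition on everything except $(B_i'')_{i\in A}$. Then $T_a$ is a constant minus $a\sum_AB_i''$. This last sum consists of $\lceil n/2\rceil$ independent copies $U_j$ of a sum $U$ of independent Bernoulli variables with means $w_i$, $i\in A$. We have
$$\mathbb P(U=0)\ge e^{-1/\delta},\qquad\mathbb P(U\ge1)\ge1-e^{-w(A)}.$$
Thus $\mathbb E|\tilde U|\ge c$ when $w(A)\ge c$. In that case, with independent random signs $\epsilon_j$, Jensen's inequality gives
$$\Big\|\sum_j\tilde U_j\Big\|_q\ge\mathbb E|\tilde U|\,\Big\|\sum_j\epsilon_j\Big\|_q\ge c\sqrt{qn}.$$
Resampling $(B_i'')_{i\in A}$ preserves the law of $T_a$, so it changes $T_a$ by at most $2M_q(T_a)$ in $L^q$. The claim follows. ∎

## Appendix B. Sharpness

**The slope is needed.** Take $m$ equally likely outcomes and $F_i(k)=\mathbf 1\{k\ge1\}$, so that the missing mass is $1-S/m$. As $m\to\infty$, $\mathbb P(S=n)\to1$, while $T_0$ converges to a Poisson variable with mean $n$. So one cannot fix $a=0$ in Theorem 1(II), nor drop the last assumption of Theorem 4.

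**Condition (9) is needed.** Take $w=(1/2,1/2)$, $F_1(k)=k^2$ and $F_2(k)=n^2-(n-k)^2$. Then $S=n^2$. At most four integers $k$ have $k^2-ak$ in a given interval of length 2. By (5), $DP(T_a,1)\ge1-C/\sqrt n$ for every $a$.

**The additive term is needed.** Take a very large number of equally likely outcomes and $F_i(k)=\epsilon_i\mathbf 1\{k\ge1\}$, with independent random signs. Then $DP(S,n)=0$. For fixed $C\ge1$, exactly $\lfloor Cn\rfloor+1$ shadow counts are nonzero with probability $e^{-O(n)}$. Considering the two cases in which all their signs agree gives $\inf_aDP(T_a,Cn)\ge e^{-O(n)}$.

**The lower bound in Theorem 3.** Take $n$ equally likely outcomes and $k=\lceil n^{2/3}\rceil$. Let $S$ count the observed outcomes among the first $k$. Then $\mathbb ES=\mathbb ET_0$ and
$$\operatorname{Var}T_0-\operatorname{Var}S=k(k-1)\big[(1-1/n)^{2n}-(1-2/n)^n\big]\ge ck^2/n.\tag{25}$$
In particular $\operatorname{Var}S\le k$, so the integer variable $S$ has an atom of size at least $c/\sqrt k$.

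If $a\ne0$, then $T_a$ contains the independent summand $-a\sum_{i>k}B_i$, so its atoms have size at most $C/\sqrt n$. Hence $d_K(S,T_a)\ge cn^{-1/3}$ for large $n$.

If $a=0$, write each variance as the integral of $2t$ times a tail probability, and split at $t=\sqrt{k\log n}$. Hoeffding's inequality for $T_0$ gives
$$\operatorname{Var}T_0-\operatorname{Var}S\le2k\log n\cdot d_K(S,T_0)+k/n^2.$$
With (25), this yields $d_K(S,T_0)\ge cn^{-1/3}/\log n$. ∎

## Appendix C. Classical Inequalities

In (C1) and (C2), the $X_i$ are independent symmetric random vectors with sum $T$, and $x,y>0$ (Ledoux and Talagrand, 1991, Propositions 2.3 and 6.7). These inequalities and (C4) extend to our countable sums by passing to the limit.

**(C1) Lévy.** $\mathbb P(\max_i\|X_i\|>x)\le2\,\mathbb P(\|T\|>x)$.

**(C2) Hoffmann-Jørgensen.** $\mathbb P(\|T\|>2x+y)\le4\,\mathbb P(\|T\|>x)^2+\mathbb P(\max_i\|X_i\|>y)$.

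**(C3) Ricard and Xu (2016).** For $1<r\le2$, $\|f\|_r^2\ge(\mathbb Ef)^2+(r-1)\|f-\mathbb Ef\|_r^2$.

**(C4) Latała (1997).** For independent symmetric real $X_i$ and $q\ge2$, the norm $\|\sum_iX_i\|_q$ is within absolute constant factors of $\inf\{t>0:\sum_i\log\mathbb E|1+X_i/t|^q\le q\}$.

**(C5) Kontoyiannis et al. (2005).** The relative entropy of $\mathrm{Bin}(n,p)$ with respect to $\mathrm{Poisson}(np)$ is at most $p^2/(1-p)$.

**(C6) Esseen (1968).** For independent real $X_i$, $Q(\sum_iX_i)\le C\big(\sum_i\mathbb E\min(1,\tilde X_i^2)\big)^{-1/2}$.
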